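\documentclass{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\pistar}{\pi^{\star}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\KSD}{\mathsf{KSD}}
\newcommand{\dd}{\,\mathsf{d}}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{A Short Convergence Proof for Virtual Particle SVGD\\ via a Single Change of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Virtual Particle SVGD (VP-SVGD) is a finite-particle variant of Stein Variational Gradient Descent due to Das and Nagaraj. Their main theorem says that its outputs are conditionally i.i.d.\ from a law with small Kernel Stein Discrepancy to the target. We give a short, self-contained proof from two deterministic lemmas. The first changes variables once, over the whole run of the algorithm. The second completes a square. The proof needs no Wasserstein calculus, no infinite particle system and no KL divergence other than the initial one. It also makes the growth condition on the potential unnecessary. Hence the rate $O(d^{1/3}/(KT)^{1/6})$ for $T$ steps with batch size $K$, originally obtained for subgaussian targets, holds for every smooth potential.
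\end{abstract}

\section{Introduction}
Suppose we want samples from a density $\pistar\propto e^{-F}$ on $\bR^d$ and can evaluate $\nabla F$. Stein Variational Gradient Descent (SVGD) \cite{LW} fixes a kernel $k$ and moves $n$ particles by
\begin{equation}\label{eq:svgd}
x^{(i)}_{t+1}=x^{(i)}_t-\frac{\gamma}{n}\sum_{j=1}^n h(x^{(i)}_t,x^{(j)}_t),
\qquad h(x,y)=k(x,y)\nabla F(y)-\nabla_2k(x,y).
\end{equation}
Its convergence was first understood in the limit $n\to\infty$ \cite{Liu,Korba,Salim}, and the first finite-particle rate was of order $1/\sqrt{\log\log n}$ \cite{SM}. Das and Nagaraj \cite{DN} obtained polynomial rates for a variant, VP-SVGD, in which each step is driven by a fresh batch of auxiliary particles. Their finite-particle rates all rest on \cite[Theorem 1]{DN}.

This paper gives a simpler proof of that theorem. The original proof is the only earlier one we know of. The later analyses \cite{BBG,LGLN,TNR} concern other algorithms and are discussed in Appendix~\ref{app:lit}.

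\subsection{Contributions}
\textbf{A Two-Lemma Proof.} We derive \cite[Theorem 1]{DN} from two elementary lemmas, each proved in a few lines. No result about SVGD is assumed. Table~\ref{tab} shows what is removed from the original argument.

\medskip\noindent
\textbf{No Growth Condition.} The shorter proof gives a stronger bound, with explicit constants and no assumption on the tails of $\pistar$ (Theorem~\ref{thm:explicit}).

\begin{table}[t]
\centering\small
\begin{tabular}{|l|p{6cm}|p{5.6cm}|}
\hline
\textbf{Step} & \textbf{Das and Nagaraj \cite{DN}} & \textbf{This paper}\\
\hline
Entropy & Infinite particle system and an imported Wasserstein descent lemma (their Lemmas 1, 7) & One change of variables and Jensen's inequality (Lemma~\ref{lem:flow})\\
\hline
Iterate bound & Three estimates on $h$, then a bound on the positions from the growth condition (their Lemmas 2, 6, 9) & One completed square, with no estimate of the positions (Lemma~\ref{lem:height})\\
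\hline
Noise & Gelfand--Pettis integrals (their Lemmas 3, 8) & Mean and variance of an i.i.d.\ average\\
\hline
\end{tabular}
\caption{Ingredients of the two proofs.}\label{tab}
\end{table}

\subsection{Technical Challenges}
\textbf{Avoiding the Evolution of the KL Divergence.} The proof in \cite{DN} follows the KL divergence of a random measure from step to step. We instead fix a realization of the run and pull the \emph{target} back through the composition of all $T$ updates. We use only that the resulting density has mass at most one.

\medskip\noindent
\textbf{Bounding the Updates.} The updates must be injective, so $\nabla F$ must be controlled at the particles. As in \cite{DN}, we show that $F$ increases slowly along every trajectory. There, this bound is converted into one on $\|x\|$ and then into one on $\|\nabla F(x)\|$. We pass directly from $F$ to $\nabla F$, which is both shorter and sharper.

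\section{Notation and Problem Setup}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\mathsf F}$ for the Frobenius norm, $\cB(R)$ for the closed ball of radius $R$ about $0$, and $\Phi_\#\mu$ for the image of a measure $\mu$ under a map $\Phi$. A measure and its density share one symbol. The kernel $k$ is symmetric, positive definite and differentiable in each argument. Its reproducing kernel Hilbert space is $\cH_0$, and $\cH=\cH_0^d$. With $h$ as in \eqref{eq:svgd}, let $h_\mu=\int h(\cdot,y)\dd\mu(y)\in\cH$. The Kernel Stein Discrepancy to the target is
\[
\KSD(\mu\|\pistar)=\sup_{\|g\|_\cH\le1}\int\big(\nabla\cdot g-\dotp{\nabla F}{g}\big)\dd\mu=\|h_\mu\|_\cH ,
\]
where the second equality follows from \eqref{eq:rkhs} below.

\paragraph{Organization.} Sections~\ref{sec:bg}--\ref{sec:as} give the background, algorithm and assumptions. Section~\ref{sec:res} states the results and Section~\ref{sec:sketch} the two lemmas. Complete proofs are in the appendices.

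\section{Background on Population-Limit SVGD}\label{sec:bg}
With infinitely many particles, \eqref{eq:svgd} becomes $\mu\mapsto(I-\gamma h_\mu)_\#\mu$. Liu \cite[Theorem 3.3]{Liu} showed that a small such step decreases $\KL(\mu\|\pistar)$, by expanding $F$ and a log-determinant. Korba et al.\ \cite{Korba} developed the view of this step as a Wasserstein gradient step. Salim et al.\ \cite[Proposition 3.1]{Salim} extended their descent inequality to arbitrary directions in $\cH$, and that is the result imported in \cite{DN}. We return to Liu's two expansions and apply them along an entire trajectory.

\section{Algorithm and Intuition}\label{sec:alg}
VP-SVGD \cite[Algorithm 1]{DN} draws $x_0^{(0)},\dots,x_0^{(KT+n-1)}$ i.i.d.\ from $\mu_0$. The first $KT$ particles are called \emph{virtual}. For $t=0,\dots,T-1$, every particle is updated by
\[
x^{(s)}_{t+1}=x^{(s)}_t-\gamma g_t(x^{(s)}_t),\qquad g_t=\frac1K\sum_{l=0}^{K-1}h(\cdot,x_t^{(Kt+l)}).
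\]
The output is $x_S^{(KT)},\dots,x_S^{(KT+n-1)}$, where $S$ is independent and uniform on $\{0,\dots,T-1\}$.

\paragraph{VP-SVGD as a Random Map.} All particles are moved by the same map: $x_t^{(s)}=\Phi_t(x_0^{(s)})$, where
\begin{equation}\label{eq:flow}
\Phi_0=I,\qquad \Phi_{t+1}=(I-\gamma g_t)\circ\Phi_t,\qquad\text{and we set}\quad \mu_t=(\Phi_t)_\#\mu_0 .
\end{equation}
Let $\cF_t$ be generated by the $x_0^{(s)}$ with $s<Kt$. By induction, $\Phi_t$ is $\cF_t$-measurable. The other initial points are independent of $\cF_t$, so
\begin{equation}\label{eq:iid}
\text{given $\cF_t$, the particles $x_t^{(s)}$ with $s\ge Kt$ are i.i.d.\ with law $\mu_t$.}
\end{equation}
Thus $\mu_t$ is the random measure written $\mu_t|\cF_t$ in \cite{DN}.

\section{Assumptions}\label{sec:as}
These are the hypotheses of \cite{DN}, with the same numbering.
\begin{assumption}[Smoothness]\label{as:smooth}
$\nabla F$ is $L$-Lipschitz and $\|\nabla F(0)\|\le\sqrt L$.
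\end{assumption}
\begin{assumption}[Growth]\label{as:growth}
$F(x)\ge d_1\|x\|^\alpha-d_2$ for all $x$, where $d_1,d_2>0$ and $\alpha\in(0,2]$.
\end{assumption}
\begin{assumption}[RKHS Bounds]\label{as:norm}
For all $y$, $\|k(\cdot,y)\|_{\cH_0}\le B$, and $\nabla_2k(\cdot,y)\in\cH$ has norm at most $B$.
\end{assumption}
\begin{assumption}[Kernel Decay]\label{as:decay}
For all $x,y$,
\[
0\le k(x,y)\le\frac{A_1}{1+\|x-y\|^2},\qquad\|\nabla_2k(x,y)\|\le A_2,\qquad\|\nabla_2k(x,y)\|^2\le A_3k(x,y).
\]
\end{assumption}
\begin{assumption}[Initialization]\label{as:init}
$\mu_0(\cB(R))=1$ and $\KL_0:=\KL(\mu_0\|\pistar)<\infty$.
\end{assumption}

\section{Results}\label{sec:res}
\begin{theorem}[\textbf{Convergence of VP-SVGD}, {\cite[Theorem 1]{DN}}]\label{thm:main}
Suppose Assumptions \ref{as:smooth}--\ref{as:init} hold. There are $\zeta_0,\dots,\zeta_3$, polynomial in $A_1,A_2,A_3,B,L,d_1,d_2$, with the following property. Put
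\[
\xi=\zeta_0+\zeta_1(\gamma T)^{1/\alpha}+\zeta_2(\gamma^2T)^{1/\alpha}+\zeta_3R^{2/\alpha}.
\]
If $\gamma\le\min\{\frac1{2A_1L},\frac1{(4+L)B}\}$ and $\gamma\xi\le\frac1{2B}$, then
\begin{equation}\label{eq:main}
\frac1T\sum_{t=0}^{T-1}\bE\,\KSD^2(\mu_t\|\pistar)\le\frac{2\KL_0}{\gamma T}+\frac{\gamma B(4+L)\xi^2}{K}.
\end{equation}
Given $S$ and the initial virtual particles, the $n$ outputs are i.i.d.\ with law $\bar\mu=\mu_S$, and $\bE\,\KSD^2(\bar\mu\|\pistar)$ obeys the same bound.
\end{theorem}

We obtain this from an explicit bound. Define
\[
M=A_1L^2+A_3,\qquad\Lambda=(2+L)B^2,\qquad\Delta=\sup_{\cB(R)}F-\inf_{\bR^d}F,\qquad
\sigma=B+B\sqrt{2L(\Delta+M\gamma T)} .
\]
Smoothness alone makes $\Delta$ finite, by \eqref{eq:inf} below.

\begin{theorem}[\textbf{Convergence Without a Growth Condition}]\label{thm:explicit}
Suppose Assumptions \ref{as:smooth} and \ref{as:norm}--\ref{as:init} hold and $\gamma\le\min\{\frac1{A_1L},\frac1\Lambda,\frac1{2B\sigma}\}$. Then
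\[
\frac1T\sum_{t=0}^{T-1}\bE\,\KSD^2(\mu_t\|\pistar)\le\frac{2\KL_0}{\gamma T}+\frac{\gamma\Lambda\sigma^2}{K}.
\]
\end{theorem}

\paragraph{The Constants.} In the original proof \cite[Appendix C.2]{DN}, $\zeta_0$ also depends on $F(0)$, although the statement does not list it. Appendix~\ref{app:main} proves Theorem~\ref{thm:main} with that same dependence, and so replaces the original proof entirely. Appendix~\ref{app:F0} goes further and removes $F(0)$, so the theorem also holds exactly as worded.

\paragraph{Convergence Rates.} As in \cite{DN}, take $R=\sqrt{d/L}$ and $\KL_0=O(d)$, and suppress $A_1,A_3,B,L$. Then $\Delta=O(d)$ by \eqref{eq:gap} below. For $T\ge Kd^2$, let $\gamma$ be a small constant times $(Kd)^{1/3}T^{-2/3}$. Then $\sigma^2=O((KdT)^{1/3})$, the step size is admissible, and
\[
\bE\,\KSD^2(\bar\mu\|\pistar)=O\big(d^{2/3}/(KT)^{1/3}\big).
\]

\paragraph{Comparison with Prior Work.} This rate is obtained in \cite{DN} for $\alpha=2$. The rate there worsens as $\alpha$ decreases, and is $O(d^{3/4}/(KT)^{1/4})$ at $\alpha=1$. Theorem~\ref{thm:explicit} shows that this loss is unnecessary.

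\section{Proof Sketch}\label{sec:sketch}
The first lemma holds for arbitrary small vector fields, however they are chosen.

\begin{lemma}[Pathwise Entropy Inequality]\label{lem:flow}
Suppose Assumptions \ref{as:smooth}, \ref{as:norm} and \ref{as:init} hold. Let $g_0,\dots,g_{T-1}\in\cH$ satisfy $\gamma\|g_t\|_\cH\le\frac1{2B}$, and define $\mu_t$ by \eqref{eq:flow}. Then
\[
\gamma\sum_{t<T}\dotp{g_t}{h_{\mu_t}}_\cH\le\KL_0+\frac{\gamma^2\Lambda}{2}\sum_{t<T}\|g_t\|_\cH^2 .
\]
\end{lemma}

The second shows that the fields chosen by VP-SVGD are small enough.

\begin{lemma}[Iterate Bound]\label{lem:height}
Suppose Assumptions \ref{as:smooth}, \ref{as:norm} and \ref{as:decay} hold and $\gamma\le\frac1{A_1L}$. In every run of VP-SVGD, $\|h(\cdot,\Phi_t(x))\|_\cH\le\sigma$ for all $x\in\cB(R)$ and $t\le T$.
\end{lemma}

By \eqref{eq:iid}, $g_t$ has conditional mean $h_{\mu_t}$ and conditional variance at most $\sigma^2/K$. Theorem~\ref{thm:explicit} follows by taking the expectation of Lemma~\ref{lem:flow}.

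\section{Conclusion}
The convergence of VP-SVGD follows from conservation of mass under an injective map and from the fact that one step raises $F$ by at most $\gamma M$. Randomness enters only through the mean and variance of a batch average. Lemma~\ref{lem:flow} does not use kernel decay, so any other bound on $\|h\|_\cH$ along trajectories would extend the result to further kernels.

\appendix
\section{Preliminaries}
We use four standard facts.

\paragraph{Reproducing Property.} Each $f\in\cH_0$ is differentiable, with $f(x)=\dotp{f}{k(\cdot,x)}_{\cH_0}$ and $\partial_if(x)=\dotp{f}{\partial_{2,i}k(\cdot,x)}_{\cH_0}$. Indeed, this holds on the span of the functions $k(y,\cdot)$. It passes to limits in $\cH_0$, since by Assumption~\ref{as:norm} the functions and their gradients then converge uniformly. Hence, for $g\in\cH$,
\begin{equation}\label{eq:rkhs}
\|g(x)\|,\ \|\nabla g(x)\|_{\mathsf F}\le B\|g\|_\cH,\qquad
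\dotp{g}{h(\cdot,x)}_\cH=\dotp{\nabla F(x)}{g(x)}-\nabla\cdot g(x).
\end{equation}
Since its elements are continuous, $\cH$ is separable. All $\cH$-valued integrals below are Bochner integrals of bounded functions.

\paragraph{Smoothness.} Assumption~\ref{as:smooth} gives
\begin{equation}\label{eq:smooth}
|F(x+u)-F(x)-\dotp{\nabla F(x)}{u}|\le\tfrac L2\|u\|^2 .
\end{equation}
Integrating over $u$ shows that $Z:=\int e^{-F}\ge e^{-F(x)}(2\pi/L)^{d/2}$. This and the choice $u=-\nabla F(x)/L$ give, respectively,
\begin{equation}\label{eq:inf}
\inf F\ge\tfrac d2\log\tfrac{2\pi}{L}-\log Z,\qquad \|\nabla F(x)\|^2\le2L\,(F(x)-\inf F).
\end{equation}

\paragraph{Determinants.} Let $\|J\|_{\mathsf F}\le\frac12$. Then $\det(I-J)>0$, and since $|\tr J^j|\le\|J\|_{\mathsf F}^j$ for $j\ge2$,
\begin{equation}\label{eq:det}
\log\det(I-J)=-\sum_{j\ge1}\frac{\tr J^j}{j}\ge-\tr J-\|J\|_{\mathsf F}^2 .
\end{equation}

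\paragraph{Change of Variables.} If $\Phi:\bR^d\to\bR^d$ is injective and differentiable and $f\ge0$ is measurable, then $\int(f\circ\Phi)\,|\det\nabla\Phi|=\int_{\Phi(\bR^d)}f$ \cite[Theorem 7.26]{Rudin}.

\section{Analysis of VP-SVGD}\label{app:main}
\subsection{Pulling Back the Target: Proof of Lemma \ref{lem:flow}}
\begin{proof}
By \eqref{eq:rkhs}, $\|\gamma\nabla g_t\|_{\mathsf F}\le\frac12$ everywhere. So $\gamma g_t$ is $\frac12$-Lipschitz, each $I-\gamma g_t$ is injective, and so is $\Phi_T$. The positive function $q=(\pistar\circ\Phi_T)\det\nabla\Phi_T$ therefore satisfies $\int q\le1$.

Write $x_t=\Phi_t(x)$. The chain rule, followed by \eqref{eq:smooth}, \eqref{eq:det} and \eqref{eq:rkhs}, gives
\begin{align*}
\log\frac{q(x)}{\pistar(x)}
&=\sum_{t<T}\Big[F(x_t)-F(x_{t+1})+\log\det\big(I-\gamma\nabla g_t(x_t)\big)\Big]\\
&\ge\sum_{t<T}\Big[\gamma\dotp{\nabla F(x_t)}{g_t(x_t)}-\tfrac{\gamma^2L}2\|g_t(x_t)\|^2-\gamma\nabla\cdot g_t(x_t)-\gamma^2\|\nabla g_t(x_t)\|_{\mathsf F}^2\Big]\\
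&\ge\sum_{t<T}\Big[\gamma\dotp{g_t}{h(\cdot,x_t)}_\cH-\tfrac{\gamma^2\Lambda}2\|g_t\|_\cH^2\Big].
\end{align*}
All terms are bounded for $x\in\cB(R)$. Integrate against $\mu_0$. On the right, $h(\cdot,x_t)$ integrates to $h_{\mu_t}$. On the left, Jensen's inequality gives
\[
\int\log\frac q{\pistar}\dd\mu_0=\KL_0+\int\log\frac q{\mu_0}\dd\mu_0\le\KL_0+\log\int q\le\KL_0 .\qedhere
\]
\end{proof}

\subsection{Completing the Square: Proof of Lemma \ref{lem:height}}\label{app:height}
\begin{proof}
Fix any $x\in\bR^d$. By \eqref{eq:smooth}, $F(x-\gamma v)-F(x)\le\gamma Q(v)$, where
\[
Q(v)=\tfrac{\gamma L}2\|v\|^2-\dotp{\nabla F(x)}{v}.
\]
We claim that $Q(v)\le M$ whenever $v=h(x,y)$ for some $y$. Let $\kappa=k(x,y)$. If $\kappa=0$, then $v=0$ by Assumption~\ref{as:decay}. Otherwise $\gamma L\le1/A_1\le1/\kappa$, and completing the square gives
\begin{equation}\label{eq:square}
Q(v)\le\frac{\|v-\kappa\nabla F(x)\|^2}{2\kappa}
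\le\kappa\|\nabla F(y)-\nabla F(x)\|^2+\frac{\|\nabla_2k(x,y)\|^2}{\kappa}\le A_1L^2+A_3=M .
\end{equation}
Since $Q$ is convex and $g_t(x)$ is an average of such vectors, $Q(g_t(x))\le M$. So each step raises $F$ by at most $\gamma M$, from any starting point.

For $z\in\Phi_t(\cB(R))$ with $t\le T$, it follows that $F(z)-\inf F\le\Delta+M\gamma T$. By Assumption~\ref{as:norm} and \eqref{eq:inf}, $\|h(\cdot,z)\|_\cH\le B+B\|\nabla F(z)\|\le\sigma$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:explicit}}
\begin{proof}
By \eqref{eq:iid} and Lemma~\ref{lem:height}, given $\cF_t$, the field $g_t$ is an average of $K$ i.i.d.\ elements of $\cH$ with mean $h_{\mu_t}$ and norm at most $\sigma$. Hence $\|g_t\|_\cH\le\sigma$ almost surely, and
\begin{equation}\label{eq:moments}
\bE\dotp{g_t}{h_{\mu_t}}_\cH=\bE\|h_{\mu_t}\|_\cH^2,\qquad
\bE\|g_t\|_\cH^2\le\bE\|h_{\mu_t}\|_\cH^2+\sigma^2/K .
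\end{equation}
As $\gamma\sigma\le\frac1{2B}$, Lemma~\ref{lem:flow} applies to almost every run. Let $D=\sum_{t<T}\bE\|h_{\mu_t}\|_\cH^2\le T\sigma^2$. Taking expectations,
\[
\gamma D\le\KL_0+\frac{\gamma^2\Lambda}2\Big(D+\frac{T\sigma^2}K\Big).
\]
Since $\gamma\Lambda\le1$, the term in $D$ on the right is at most $\gamma D/2$. Subtract it and divide by $\gamma T/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:deduce}
\begin{proof}
By \eqref{eq:smooth}, $|F-F(0)|\le\frac12+LR^2$ on $\cB(R)$. Also $\inf F\ge-d_2$, so $\Delta\le F(0)+d_2+\frac12+LR^2$. Using $\sqrt{a+b}\le\sqrt a+\sqrt b$, and $\sqrt a\le1+a$ for the coefficients, we get
\begin{equation}\label{eq:sigma}
\sigma\le c_0+c_1\big(\sqrt{\gamma T}+R\big),
\end{equation}
where $c_0$ is a polynomial in $B,L,F(0)+d_2$ and $c_1$ is a polynomial in $A_1,A_3,B,L$. Set
\[
\xi=(2+L)B+(1+B)\Big[c_0+c_1\big(2+(\gamma T)^{1/\alpha}+R^{2/\alpha}\big)\Big].
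\]
This has the required form, with $\zeta_2=0$, and any larger $\xi$ works equally well. Since $\alpha\le2$, we have $\sqrt a\le1+a^{1/\alpha}$, and so $\xi\ge(1+B)\sigma$. Also $\xi\ge\Lambda/B$. Thus $\gamma\xi\le\frac1{2B}$ implies $\gamma\sigma\le\frac1{2B}$ and $\gamma\Lambda\le1$. Moreover $\Lambda\sigma^2\le B(4+L)\xi^2$. Theorem~\ref{thm:explicit} now gives \eqref{eq:main}.

Finally, given $\cF_T$ and $S$, the map $\Phi_S$ is fixed and $x_0^{(KT)},\dots,x_0^{(KT+n-1)}$ are still i.i.d.\ with law $\mu_0$. The outputs are their images under $\Phi_S$, so they are i.i.d.\ with law $\mu_S$. As $S$ is uniform and independent of $\cF_T$, $\bE\,\KSD^2(\mu_S\|\pistar)$ equals the left side of \eqref{eq:main}.
\end{proof}

\section{Removing $F(0)$ from the Constants}\label{app:F0}
This appendix has no counterpart in \cite{DN}. Let $\gamma\le\frac1{2A_1L}$. We show that either \eqref{eq:main} holds without its last term, or \eqref{eq:sigma} holds with $c_0,c_1$ polynomial in $A_1,A_3,B,L$ alone. With these $c_0,c_1$, Appendix~\ref{app:deduce} then proves Theorem~\ref{thm:main} with every $\zeta_i$ polynomial in these four constants.

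Expanding $\KL(\mu_0\|\mathcal N(0,I/L))\ge0$ gives
\[
\KL_0-\int F\dd\mu_0-\log Z+\tfrac d2\log\tfrac{2\pi}L+\tfrac12LR^2\ge0 .
\]
By \eqref{eq:inf}, and because $F$ varies by at most $1+2LR^2$ on $\cB(R)$,
\begin{equation}\label{eq:gap}
\int F\dd\mu_0-\inf F\le\KL_0+\tfrac12LR^2,\qquad\Delta\le\KL_0+1+\tfrac52LR^2 .
\end{equation}
Put $C=5M+B^2$ and $U=\frac12LR^2+C\gamma T$.

\paragraph{Case $\KL_0\le3U$.} Here \eqref{eq:gap} gives $\Delta\le1+4LR^2+3C\gamma T$, so \eqref{eq:sigma} holds with constants as claimed.

\paragraph{Case $\KL_0>3U$.} Keep the notation $Q$, $v=h(x,y)$ and $\kappa=k(x,y)$ of Appendix~\ref{app:height}. By the reproducing property and Assumption~\ref{as:norm},
\[
\dotp{h(\cdot,y)}{h(\cdot,x)}_\cH\le\dotp{\nabla F(x)}{v}+\|\nabla F(y)\|\,\|\nabla_2k(y,x)\|+B^2 .
\]
Suppose $\kappa>0$ and let $w=\|v\|/\sqrt\kappa$. Since $\kappa\nabla F(y)=v+\nabla_2k(x,y)$, Assumption~\ref{as:decay} bounds the middle term by $\sqrt Mw+M$. By \eqref{eq:square}, $\|v-\kappa\nabla F(x)\|\le\sqrt{2\kappa M}$, so $\dotp{\nabla F(x)}{v}\ge w^2-\sqrt{2M}\,w$. Also $\frac{\gamma L}2\|v\|^2\le\frac14w^2$. Therefore
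\[
Q(v)+\tfrac23\dotp{h(\cdot,y)}{h(\cdot,x)}_\cH\le-\tfrac1{12}w^2+\tfrac{2+\sqrt2}3\sqrt M\,w+\tfrac23(M+B^2)\le C .
\]
If $\kappa=0$, then $v=\nabla_2k(y,x)=0$, and the left side is again at most $C$. Averaging over the batch and using the convexity of $Q$,
\[
F(x-\gamma g_t(x))-F(x)+\tfrac23\gamma\dotp{g_t}{h(\cdot,x)}_\cH\le\gamma C\qquad\text{for all }x.
\]
Sum this along a trajectory, integrate its starting point against $\mu_0$, and take expectations. The first identity in \eqref{eq:moments} needs only $\gamma\le\frac1{A_1L}$. Together with \eqref{eq:gap}, it gives
\[
\tfrac23\gamma\sum_{t<T}\bE\|h_{\mu_t}\|_\cH^2\le\KL_0+U\le\tfrac43\KL_0 .
\]
So the left side of \eqref{eq:main} is at most $2\KL_0/(\gamma T)$. \qed

\section{Literature Review}\label{app:lit}
The closest work is \cite{DN}. The algorithm, Theorem~\ref{thm:main}, the conditional independence \eqref{eq:iid}, the moment bounds \eqref{eq:moments} and the idea of controlling $F$ along trajectories through kernel decay all come from there. Pulling the target back through a single SVGD step goes back to Liu and Wang \cite{LW}, and the one-step expansions in Lemma~\ref{lem:flow} are essentially those of Liu \cite{Liu}. Summing log-determinants along a composition is the usual computation for normalizing flows \cite{RM}. The final rearrangement is the standard one for nonconvex stochastic gradient descent \cite{GL}.

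Banerjee, Balasubramanian and Ghosal \cite{BBG} prove polynomial rates for ordinary SVGD through the joint entropy of all particles. They assume that $\|\nabla F\|$ is bounded by a power of $F$, and they control the average potential, so passing from the potential to its gradient has a precedent there. Liu, Ghosh, Lu and Nowicki \cite{LGLN} remove tail and growth conditions for population-limit and ordinary SVGD, and note that smoothness forces $\inf F>-\infty$. Theorem~\ref{thm:explicit} is an analogue for VP-SVGD. Tankala, Nagaraj and Raj \cite{TNR} extend virtual particles to McKean--Vlasov diffusions under functional inequalities. No result of these three papers is used here.

What this paper adds is the reduction of Theorem~\ref{thm:main} to the whole-trajectory inequality of Lemma~\ref{lem:flow} and the one-line estimate \eqref{eq:square}, together with the removal of the growth condition and of $F(0)$ for VP-SVGD.

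\end{document}
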